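# The Exact Price of Learning in Non-expansive Linear Systems With Input Constraints and Unbounded Stochastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much larger a high-probability state bound must be when the plant is unknown. We consider discrete-time linear systems with $\|A\|\le1$ and $m$ inputs confined to a compact symmetric set. Bounds are required to hold at every time and are compared by their coefficient of $\ln(1/\delta)$, where $\delta$ is the failure probability. We construct one min-max predictive controller, which knows neither the system matrices nor the noise level, and prove a global non-asymptotic bound for every stabilizable plant in this class under sub-Gaussian noise. Under nondegenerate Gaussian noise, its coefficient is at most $2\sqrt m$ times the best one achievable with a known model, and no controller guarantees a smaller factor. The same factor is exact for the worst-case peak under disturbances of large finite energy. The controller establishes the limit and is not computationally efficient.

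## I. Introduction

Learning-based model predictive control (MPC) improves a model from data while enforcing constraints [1], [2]. When the inputs are bounded and the noise is not, the state cannot be kept in a bounded set. The natural guarantee is then a radius that contains the state with probability $1-\delta$. Two groups of results bear on this guarantee.

The first group proves stability. For known marginally stable plants, bounded inputs can achieve mean-square boundedness [3], [4]. For unknown reachable plants with $\|A\|\le1$, Siriya et al. [5] obtain a radius that is logarithmic in $1/\delta$. They require an excitation condition and a saturation level above a noise-dependent threshold. Lei et al. [6], the starting point of this paper, combine least squares, injected noise, an MPC with exponential stage cost and a saturated deadbeat law. Their bound holds after a burn-in time, under a condition on the horizon, the weights and the input limit. Neither [5] nor [6] gives a lower bound.

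The second group studies optimal learning. Exact or nearly exact solutions are known for an integrator with unknown input sign [7], for several minimax problems with quadratic costs [8], [9], and for scalar plants [10], [11]. Closest in spirit to our question is the survival bandit problem [12], where a loss budget is shared among finitely many arms. These works do not treat state bounds for multivariable plants with bounded inputs.

To our knowledge it has therefore remained open how much of the radius in [5], [6] is an unavoidable cost of learning. Settling this requires 1) a lower bound for all controllers, and 2) a controller that performs well on the rare noise sequences that mislead an estimator, since those sequences determine the radius. Our contributions are as follows. All concern stabilizable plants with $\|A\|\le1$ and a compact symmetric input set spanning $\mathbb R^m$.

**(1)** We give one deterministic controller that achieves a high-probability bound for every such plant under sub-Gaussian noise. The bound holds from time zero, for every initial state and every input limit (Theorem 1).

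**(2)** For nondegenerate Gaussian noise we compute the best coefficient of $\ln(1/\delta)$ for a known plant. We then show that the worst-case price of learning is exactly $2\sqrt m$, whatever the state dimension and the shape of the input set (Theorem 2). For box constraints and a single integrator, the controller is also optimal plant by plant, up to the polarity of the actuators (Corollary 1).

**(3)** The same controller attains the same optimal factor for worst-case disturbances of large finite energy (Theorem 3).

The central step is a one-step inequality (Lemma 1). It implies that the learner has the guarantee of an informed controller whose input set is replaced by an ellipsoid and whose noise covariance is doubled.

Several ingredients are borrowed. The exponential cost is suggested by [5], [6]. Balancing cost against disagreement among models appears in [8], [13], [14], and cost-biased model scores appear in [15]. The weight update is that of [16], with a cancellation in the style of defensive forecasting [17]. We also use optimal design [18], state-dependent drift [19] and Chernoff's geometric mixtures of densities [20].

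*Notation:* $|x|$ is the Euclidean norm, $|x|_1$ the 1-norm and $\|A\|$ the spectral norm. For $P\succeq0$, $|x|_P=(x^\top Px)^{1/2}$. We write $a_+=\max\{a,0\}$, and $\sup\emptyset=0$.

## II. Problem Setup

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb U\subset\mathbb R^m. \tag{1}$$
A controller $\pi$ chooses $u_t$ as a Borel function of $x_0,\dots,x_t$ and possibly of a random seed independent of the noise. Let $\mathcal F_t$ be generated by the seed and $w_0,\dots,w_{t-1}$.

**Assumption 1** (Disturbance). For some $W\succeq0$,
$$\mathbb E[e^{z^\top w_t}\mid\mathcal F_t]\le e^{z^\top Wz/2}\quad\text{for all }z\in\mathbb R^n,\ t\ge0.$$

**Assumption 2** (System Matrices). $\|A\|\le1$ and $(A,B)$ is stabilizable.

**Assumption 3** (Input Set). $\mathbb U$ is compact, spans $\mathbb R^m$ and satisfies $\mathbb U=-\mathbb U$.

The plant $\theta=(A,B,W)$ is unknown. The *Gaussian case* means that the $w_t$ are i.i.d. $\mathcal N(0,W)$ with $W\succ0$.

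**Remark 1.** These assumptions include the setting of [6], where $\mathbb U=[-u_{\max},u_{\max}]^m$. No upper or lower bound on $B$ or $W$ is known to the controller.

**Definition 1** (Tail Exponent). In the Gaussian case with $x_0=0$, let $\Lambda_\pi(\theta)$ be the supremum of all $\lambda>0$ for which there is a constant $c$ with
$$\mathbb P\big(|x_t|\le\lambda^{-1}\ln(1/\delta)+c\big)\ge1-\delta\quad\text{for all }t\ge0,\ \delta\in(0,1).$$

Thus $1/\Lambda_\pi$ is the best coefficient of $\ln(1/\delta)$ for $\pi$. Integrating the tail gives $\sup_t\mathbb Ee^{\lambda|x_t|}<\infty$ whenever $\lambda<\Lambda_\pi(\theta)$.

**Control Objective:** Find one controller that minimizes, in the worst case over $\theta$, the ratio of its coefficient to that of the best controller designed for $\theta$.

## III. Learning-based Min-Max Control Law and Theoretical Guarantees

This section presents the controller and the results. Proofs follow in Section IV and the Appendix.

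Let $h(g)=\max_{u\in\mathbb U}g^\top u$. The Kiefer–Wolfowitz theorem [18] provides a finitely supported probability measure $\nu$ on $\mathbb U$ whose moment matrix $\Sigma=\int uu^\top d\nu$ is positive definite and satisfies
$$u^\top\Sigma^{-1}u\le m\ \text{ on }\mathbb U,\quad\text{with equality on the support of }\nu. \tag{2}$$
Symmetrizing $\nu$ does not change $\Sigma$, so we take $\nu$ symmetric. By Cauchy–Schwarz,
$$h(g)\le\sqrt m\,|g|_\Sigma. \tag{3}$$
For the box, one can take $\nu$ uniform on the vertices, so that $\Sigma=u_{\max}^2I$.

### A. Candidate Models

The controller works in episodes. An episode starting from a state of norm $r$ uses
$$N=\lceil r^{1/6}\rceil+2,\qquad b=\lceil\ln N\rceil,\qquad T=N+N^2, \tag{4}$$
and lasts $T$ steps. Only the direction of the state and the increment of its norm are used:
$$p_t=x_t/|x_t|,\qquad y_t=|x_{t+1}|-|x_t|.$$
If $x_t=0$, let $p_t$ be a fixed unit vector.

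Let $\Omega_N$ be the finite set of triples $\omega=(G,H,\lambda)$ with entries in $N^{-1}\mathbb Z$ such that
$$G\in\mathbb R^{m\times n},\ \ \|G\|\le b,\qquad H=H^\top\in\mathbb R^{n\times n},\ \ b^{-1}I\preceq H\preceq bI,\qquad 0\le\lambda\le b.$$
At time $t$, candidate $\omega$ sets $g=Gp_t$ and $s=p_t^\top Hp_t$. It predicts that $y_t$ has mean $g^\top u_t$ and variance $s$, and it proposes the cost $e^{\lambda|x|}$.

### B. Min-Max Predictive Control Law

Define the stage cost
$$\ell_t(\omega,u,y)=\lambda\big(y+|g|_\Sigma\big)-\lambda^2s-\frac{(y-g^\top u)^2}{2s}. \tag{5}$$
Given a probability vector $q_t$ on $\Omega_N$, the controller solves

**Problem $\mathbf P(q_t,x_t)$:**
$$\min_{u\in\mathbb U}\ \max_{y\in\mathbb R}\ \sum_\omega q_t(\omega)\,\ell_t(\omega,u,y). \tag{6}$$

Let $u_t$ be the lexicographically smallest minimizer and $\hat y_t$ the corresponding maximizer. Put $\eta_t(\omega)=(\hat y_t-g^\top u_t)/s$. Once $y_t$ is observed, each candidate receives the score
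$$\hat\ell_t(\omega)=\lambda\big(y_t+|g|_\Sigma\big)-\lambda^2s-\eta_t(\omega)(y_t-g^\top u_t)+\tfrac12\eta_t(\omega)^2s. \tag{7}$$
This is the tangent line of $\ell_t(\omega,u_t,\cdot)$ at $\hat y_t$, evaluated at $y_t$.

**Algorithm 1** (Learning-based Min-Max Control). Repeat:

1. Measure $r=|x|$ and compute $N,b,T$ from (4).
2. Apply a fixed element of $\mathbb U$ for $N$ steps.
3. Reset $q$ to the uniform distribution on $\Omega_N$.
4. For each of the next $N^2$ steps, apply $u_t$ from (6), observe $y_t$, and set $q_{t+1}(\omega)\propto q_t(\omega)\exp(\hat\ell_t(\omega)/N)$.

### C. Theoretical Results

Let $\mathcal C=\{p:|A^ip|=|p|\text{ for all }i\ge0\}$ be the subspace of undamped modes. For a continuous function $\varphi$, define its worst average along an undamped orbit:
$$\mathcal M_L[\varphi]=\min_{p\in\mathcal C,\,|p|=1}\frac1L\sum_{i=1}^L\varphi(A^ip),\qquad \mathcal M[\varphi]=\lim_{L\to\infty}\mathcal M_L[\varphi].$$
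The sequence $L\mathcal M_L[\varphi]$ is superadditive, so the limit exists and equals $\sup_L\mathcal M_L[\varphi]$. If $\mathcal C=\{0\}$, set $\mathcal M=+\infty$. Define
$$\varphi_\lambda(p)=|B^\top p|_\Sigma-\lambda\,p^\top Wp,\qquad \varphi^*_\lambda(p)=h(B^\top p)-\tfrac\lambda2\,p^\top Wp,$$
$$\Lambda^\circ(\theta)=\sup\{\lambda>0:\mathcal M[\varphi_\lambda]>0\},\qquad \Lambda^*(\theta)=\sup\{\lambda>0:\mathcal M[\varphi^*_\lambda]>0\}.$$
Both exponents are positive under Assumption 2, by Lemma 2 below.

**Theorem 1.** *Consider (1) under Assumptions 1–3 and Algorithm 1. Let $\lambda,v,\varepsilon>0$ with $\mathcal M[\varphi_\lambda]>v$. There is a constant $c=c(A,B,W,\mathbb U,\lambda,v,\varepsilon)$ such that*
$$\mathbb P\Big(|x_t|\le(1+\varepsilon)\big(|x_0|-vt\big)_++\frac1\lambda\ln\frac1\delta+c\Big)\ge1-\delta \tag{8}$$
*for all $x_0\in\mathbb R^n$, $t\ge0$ and $\delta\in(0,1)$.*

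**Theorem 2** (Exact Price of Learning). *Consider the Gaussian case under Assumptions 2–3.*

*(i) For each plant, $\max_\pi\Lambda_\pi(\theta)=\Lambda^*(\theta)$. The maximum is attained by the informed law*
$$u_t\in\arg\min_{u\in\mathbb U}\,(Ax_t)^\top Bu. \tag{9}$$

*(ii) For each plant, Algorithm 1 satisfies $\Lambda_\pi(\theta)\ge\Lambda^\circ(\theta)\ge\Lambda^*(\theta)/(2\sqrt m)$.*

*(iii) Fix any $W\succ0$ and any $A$ with $\|A\|\le1$ and $\dim\mathcal C=1$. There is a finite set of matrices $B$, all with $(A,B)$ stabilizable, such that every controller has $\Lambda_\pi(\theta)\le\Lambda^*(\theta)/(2\sqrt m)$ for one of them.*

*Consequently, for all $n$, $m$ and $\mathbb U$,*
$$\min_\pi\ \sup_{\theta:\ \mathcal C\ne\{0\}}\ \frac{\Lambda^*(\theta)}{\Lambda_\pi(\theta)}=2\sqrt m.$$

**Remark 2.** Part (iii) allows the controller to know $A$, $W$ and the finite list of input matrices. Removing all this knowledge does not raise the worst-case price.

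The next corollary shows that the gap is present at every plant with a single integrator.

**Corollary 1.** *Consider the Gaussian case under Assumption 2, with $\mathbb U=[-u_{\max},u_{\max}]^m$ and $\mathcal C=\operatorname{span}\{p\}$, $|p|=1$. Put $g=B^\top p$ and $s=p^\top Wp$. For each diagonal sign matrix $S$, let $\theta_S$ be the plant with input matrix $B+s^{-1}Wp\,(Sg-g)^\top$. Then*
$$\Lambda^*(\theta_S)=\frac{2u_{\max}|g|_1}{s},\qquad\text{whereas}\qquad 2^{-m}\sum_S\Lambda_\pi(\theta_S)\le\frac{u_{\max}|g|}{s}\ \text{ for every }\pi.$$
*Algorithm 1 attains $\Lambda_\pi(\theta_S)=u_{\max}|g|/s$ for every $S$.*

The factor $2\sqrt m$ also appears without randomness. For a deterministic controller and $x_0=0$, define the peak gain
$$P_\pi=\limsup_{\mathcal E\to\infty}\ \frac1{\mathcal E}\,\sup\Big\{|x_t|:\ t\ge0,\ \sum_i|w_i|^2\le\mathcal E\Big\}.$$

**Theorem 3.** *Let Assumptions 2–3 hold and $\mathcal C\ne\{0\}$. The smallest peak gain for a known plant is $P^*=1/(4\mathcal M[h(B^\top\cdot)])$. Algorithm 1 has $P_\pi\le2\sqrt m\,P^*$ for every such plant. Every deterministic controller has $P_\pi\ge2\sqrt m\,P^*$ for some such plant.*

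**Remark 3** (Scope). Theorem 2 concerns bounds that hold at all times, including the learning transient. It does not exclude a smaller radius after a $\delta$-dependent burn-in. The constant $c$ in (8) is not optimized, and $|\Omega_N|$ is exponential in the number of parameters.

**Remark 4** (Local controller). For episodes starting in a fixed ball, the proof of Theorem 1 uses only $u_t\in\mathbb U$. Any other admissible law, such as the MPC of [6], may be run during those episodes. Only $c$ changes.

## IV. Proof of Main Results

Section IV-A bounds the scores for arbitrary data. Section IV-B converts this into stability, and Section IV-C proves the lower bounds. The letter $C$ denotes constants that depend only on $(A,B,W,\mathbb U,\lambda,v,\varepsilon)$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ and denote deterministic bounds with the same dependence.

### A. Score Bound

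**Lemma 1.** *For every $q_t$ and $x_t$, the value of Problem (6) is at most zero.*

*Proof.* Let $Z=\sum_\omega q_t(\omega)/s$ and $\kappa=\lambda s$. In this proof, bars, variances and covariances refer to the probability vector $q_t(\omega)/(sZ)$. The objective in (6) is $Z$ times the mean of
$$\kappa(y+|g|_\Sigma)-\kappa^2-\tfrac12(y-g^\top u)^2.$$
It is maximized at $y=\bar g^\top u+\bar\kappa$, where it equals $ZF(u)/2$ with
$$F(u)=2\bar\kappa\,\bar g^\top u-\operatorname{Var}(g^\top u)+\bar\kappa^2+2\,\overline{\kappa(|g|_\Sigma-\kappa)}.$$
Set
$$\beta=|\bar g|_\Sigma,\qquad\gamma=\overline{|g|_\Sigma},\qquad V=\overline{|g-\bar g|_\Sigma^2},\qquad d=\gamma^2-\beta^2.$$
Jensen's inequality gives $d\ge0$, and $\operatorname{Var}|g|_\Sigma=V-d$ gives $d\le V$. Since
$$\operatorname{Cov}(\kappa,|g|_\Sigma)-\operatorname{Var}\kappa\le\tfrac14\operatorname{Var}|g|_\Sigma,$$
we obtain
$$F(u)\le2\bar\kappa\,\bar g^\top u-\operatorname{Var}(g^\top u)+2\bar\kappa\gamma-\bar\kappa^2+\tfrac12(V-d). \tag{10}$$
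If $\gamma=0$, the right side is $-\bar\kappa^2$ and we are done.

Otherwise write $\bar g=\beta e$ with $|e|_\Sigma=1$. Choose $\alpha\in[0,\pi/4]$ such that
$$\sin2\alpha=\beta/\gamma,\qquad \xi:=\cos2\alpha=\sqrt d/\gamma.$$
Define a measure on $\mathbb U$ by
$$d\nu'(u)=(\cos\alpha-\sin\alpha\;e^\top u)^2\,d\nu(u).$$
All odd moments of $\nu$ vanish. Hence $\nu'$ is a probability measure, and
$$\int\bar g^\top u\,d\nu'=-\beta\sin2\alpha,\qquad \int uu^\top d\nu'\succeq\cos^2\!\alpha\;\Sigma=\frac{1+\xi}2\,\Sigma.$$
Integrate (10) against $\nu'$. Using $\gamma-\beta^2/\gamma=\xi\sqrt d$ and $V\ge d$,
$$\int F\,d\nu'\le2\bar\kappa\,\xi\sqrt d-\bar\kappa^2-\frac{\xi V+d}2\le d\Big(\xi^2-\frac{1+\xi}2\Big)\le0,$$
where the last step uses $0\le\xi\le1$. Therefore $F(u)\le0$ for some $u\in\mathbb U$. ∎

Until the proof of Theorem 1, time is counted from the start of the current episode, so $r=|x_0|$.

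**Proposition 1.** *For every state sequence and every $\omega\in\Omega_N$, we have $|\eta_t(\omega)|\le Cb^3$ and*
$$\sum_{t=N}^{T-1}\hat\ell_t(\omega)\le CN\ln N+\frac{Cb^{10}}N\sum_{t=N}^{T-1}(1+y_t^2). \tag{11}$$

*Proof.* By the preceding proof, $\hat y_t=\bar g^\top u_t+\bar\kappa$, so $|\hat y_t|\le Cb^2$. Since $s\ge1/b$, this gives $|\eta_t|\le Cb^3$ and $|\hat\ell_t|\le Cb^5(1+|y_t|)$.

The $q_t$-average of the tangent lines is the tangent to the objective of (6) at its maximizer, and is therefore constant. Lemma 1 thus gives $\sum_\omega q_t(\omega)\hat\ell_t(\omega)\le0$ for every value of $y_t$. By Hoeffding's lemma,
$$\ln\sum_\omega q_t(\omega)e^{\hat\ell_t(\omega)/N}\le\frac{\max_\omega|\hat\ell_t(\omega)|^2}{2N^2}.$$
By the update rule, the left sides add up to $\ln\big(|\Omega_N|^{-1}\sum_\omega\exp(\sum_t\hat\ell_t(\omega)/N)\big)$. Keeping one term and using $\ln|\Omega_N|\le C\ln N$ proves (11). ∎

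### B. Stability Bound

There are three steps: a pathwise inequality for one episode, a drift condition across episodes, and a bound at each fixed time. We first record a standard decomposition, proved in the Appendix.

**Lemma 2.** *If $\|A\|\le1$, then $\mathcal C$ and $\mathcal C^\perp$ are $A$-invariant subspaces, $A^\top Ap=p$ on $\mathcal C$, and $A$ is Schur stable on $\mathcal C^\perp$. If $(A,B)$ is also stabilizable, then $\mathcal M[h(B^\top\cdot)]\ge\mathcal M[|B^\top\cdot|_\Sigma]>0$.*

Let $x^c$ denote the orthogonal projection of $x$ onto $\mathcal C$, and put $z_t=Bu_t+w_t$. Since $N\ge r^{1/6}$, Lemma 2 gives, for large $r$,
$$|x_t-A^tx_0^c|\le1+\sum_{i<t}|z_i|,\qquad N\le t\le T. \tag{12}$$

**Lemma 3.** *Fix $\lambda>0$ and $W\succeq0$, and suppose $|x_0^c|\ge r/2$. Under Algorithm 1 there are numbers $\eta_t$, determined by $x_0,\dots,x_t$, with the following property. Let*
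$$M=\sum_{t=N}^{T-1}\Big(\eta_t(Ap_t)^\top w_t-\tfrac12\eta_t^2|Ap_t|_W^2\Big).$$
*For every disturbance sequence with $\sum_{t<T}|w_t|^2\le bT$,*
$$\lambda(|x_T|-r)\le M-\lambda T\,\mathcal M[\varphi_\lambda]+o(T). \tag{13}$$
*Under the informed law (9), the same holds with $\varphi^*_\lambda$ in place of $\varphi_\lambda$.*

*Proof.* The energy bound gives $\sum_{t<T}|z_t|^2=O(bT)$. Hence $D:=1+\sum_{t<T}|z_t|=O(\sqrt b\,T)$, and (4) gives $D^2/r=O(1/N)$. Also
$$|x_N|-r\le\sum_{t<N}|z_t|=O(\sqrt{NbT})=o(T). \tag{14}$$

Put $p=x_0^c/|x_0^c|$. For large $r$ and $N\le t<T$, (12) implies
$$|x_t|\ge r/4,\qquad |y_t|\le2D,\qquad 0\le|x_t|^2-|Ax_t|^2\le D^2,\qquad |p_t-A^tp|=o(1).$$
Expanding $|x_{t+1}|^2-|x_t|^2$ in two ways yields
$$2|x_t|y_t+y_t^2=\big(|Ax_t|^2-|x_t|^2\big)+2|x_t|(Ap_t)^\top z_t+|z_t|^2.$$
Dividing by $2|x_t|$,
$$y_t=(B^\top Ap_t)^\top u_t+(Ap_t)^\top w_t+O(1/N). \tag{15}$$
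In particular $\sum_{t=N}^{T-1} y_t^2=O(bT)$, so the right side of (11) is $O(b^{11}N)=o(T)$.

Round the entries of $(B^\top A,\ A^\top WA+2b^{-1}I,\ \lambda)$ to $N^{-1}\mathbb Z$. For large $r$ this gives a candidate $\omega^\circ=(G^\circ,H^\circ,\lambda^\circ)\in\Omega_N$ with $H^\circ\succeq A^\top WA$. Take $\eta_t=\eta_t(\omega^\circ)$. By (15),
$$y_t-(G^\circ p_t)^\top u_t=(Ap_t)^\top w_t+O(1/N).$$
Insert this into (7) and apply Proposition 1. The errors add up to $O(b^3T/N)=o(T)$, so
$$\lambda^\circ(|x_T|-|x_N|)\le M-\lambda^\circ\sum_{t=N}^{T-1}\big(|G^\circ p_t|_\Sigma-\lambda^\circ p_t^\top H^\circ p_t\big)+o(T).$$
Each summand equals $\varphi_\lambda(A^{t+1}p)+o(1)$. The sum is therefore at least
$$N^2\mathcal M_{N^2}[\varphi_\lambda]-o(T)=T\mathcal M[\varphi_\lambda]-o(T).$$
Replacing $\lambda^\circ$ by $\lambda$ costs $O((D+T)/N)=o(T)$. Together with (14), this proves (13).

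Under (9), the first term on the right of (15) is $-h(B^\top Ap_t)$. Take $\eta_t=\lambda$, sum (15), and conclude in the same way. ∎

**Proposition 2.** *Under the hypotheses of Theorem 1 there is $R$ such that every episode with $r\ge R$ satisfies*
$$\mathbb E\big[e^{\lambda(|x_T|+vT)}\mid\mathcal F_0\big]\le e^{\lambda r}. \tag{16}$$
*The same holds for the law (9) if $\mathcal M[\varphi^*_\lambda]>v$.*

*Proof.* Averaging Assumption 1 over a Gaussian vector $z$ of small variance gives $\mathbb E[e^{c_0|w_t|^2}\mid\mathcal F_t]\le2$ for some $c_0=c_0(W)>0$. Hence for each $\mu>0$ there is $C_\mu$ with
$$\mathbb E\Big[\exp\Big(\mu\sum_{i<t}|z_i|\Big)\Bigm|\mathcal F_0\Big]\le e^{C_\mu t}. \tag{17}$$

If $|x_0^c|<r/2$, then (12) and (17) bound the left side of (16) by $e^{\lambda r/2+CT}$. This suffices because $T=o(r)$.

Otherwise let $\mathcal G=\{\sum_{t<T}|w_t|^2\le bT\}$. Assumption 1 gives $\mathbb E[e^M\mid\mathcal F_0]\le1$, so Lemma 3 yields
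$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{\lambda(|x_T|-r+vT)}\mid\mathcal F_0\big]\le e^{-\lambda(\mathcal M[\varphi_\lambda]-v)T+o(T)}.$$
Markov's inequality gives $\mathbb P(\mathcal G^c\mid\mathcal F_0)\le2^Te^{-c_0bT}$. Since $|x_T|-r\le\sum_{t<T}|z_t|$, Cauchy–Schwarz and (17) bound the contribution of $\mathcal G^c$ by $e^{CT-c_0bT/2}$. Both contributions tend to zero, because $b\to\infty$. The argument for (9) is identical. ∎

*Proof of Theorem 1.* We return to absolute time. Choose $\lambda'\in(\lambda,(1+\varepsilon)\lambda]$ with $\mathcal M[\varphi_{\lambda'}]>v$. Let $0=\tau_0<\tau_1<\cdots$ be the starting times of the episodes, and set
$$Y_j=\exp\big(\lambda'(|x_{\tau_j}|+v\tau_j)\big).$$
Apply Proposition 2 with $\lambda'$ when $|x_{\tau_j}|\ge R$, and (17) otherwise. This gives
$$\mathbb E[Y_{j+1}\mid\mathcal F_{\tau_j}]\le Y_j+Ce^{\lambda'v\tau_j}.$$

Fix $t$ and define $J$ by $\tau_J\le t<\tau_{J+1}$. The length of an episode is known at its start. Thus $J$ is a bounded stopping time for $(\mathcal F_{\tau_j})_j$, and
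$$\mathbb EY_J\le e^{\lambda'|x_0|}+C\sum_{i\le t}e^{\lambda'vi}\le e^{\lambda'|x_0|}+Ce^{\lambda'vt}.$$
Let $r=|x_{\tau_J}|$ and $T=\tau_{J+1}-\tau_J$. By (17), $T=o(r)$ and $\lambda<\lambda'$,
$$\mathbb E[e^{\lambda|x_t|}\mid\mathcal F_{\tau_J}]\le e^{\lambda r+CT}\le Ce^{\lambda'(r-vT)}\le Ce^{-\lambda'vt}Y_J.$$
Therefore $\mathbb Ee^{\lambda|x_t|}\le C\exp\big(\lambda'(|x_0|-vt)_+\big)$, and Markov's inequality gives (8). ∎

The same proof gives (8) for the informed law whenever $\mathcal M[\varphi_\lambda^*]>v$. In that case the episodes serve only the analysis.

### C. Lower Bound

**Lemma 4.** *Consider the Gaussian case with $x_0=0$, $\|A\|\le1$ and $\mathcal C\ne\{0\}$. Apply one controller to the plants $(A,B_j,W)$, $j=1,\dots,k$, and suppose $\sup_t\mathbb E_je^{\lambda_j|x_t|}<\infty$ with $\lambda_j\ge0$. For a probability vector $q$, put $\bar\lambda=\sum_j q_j\lambda_j$, $\bar B=\sum_j q_jB_j$ and*
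$$\psi(p)=\max_{u\in\mathbb U}\Big\{-\bar\lambda\,p^\top\bar Bu+\frac12\sum_jq_j|(B_j-\bar B)u|^2_{W^{-1}}\Big\}-\frac{\bar\lambda^2}2\,p^\top Wp.$$
*Then $\mathcal M[\psi]\ge0$.*

*Proof.* Fix $L$ and a unit vector $p\in\mathcal C$ attaining $\mathcal M_L[\psi]$. Recall that $z_t=x_{t+1}-Ax_t$. By Lemma 2,
$$|x_L|\ge(A^Lp)^\top x_L=\sum_{t<L}(A^{t+1}p)^\top z_t.$$
Given the seed, $u_t$ is the same function of $z_0,\dots,z_{t-1}$ for all the plants. Under plant $j$, the density of $(z_t)_{t<L}$ is $\prod_tf(z_t-B_ju_t)$, where $f$ is the $\mathcal N(0,W)$ density. Hölder's inequality gives
$$\prod_j\big(\mathbb E_je^{\lambda_j|x_L|}\big)^{q_j}\ge\mathbb E_{\rm seed}\int\prod_{t<L}\Big[e^{\bar\lambda(A^{t+1}p)^\top z_t}\prod_jf(z_t-B_ju_t)^{q_j}\Big]dz.$$
Moreover,
$$\prod_jf(z-B_ju)^{q_j}=f(z-\bar Bu)\exp\Big(-\frac12\sum_jq_j|(B_j-\bar B)u|_{W^{-1}}^2\Big).$$
The integral of the $t$-th bracket over $z_t$ is therefore at least $e^{-\psi(A^{t+1}p)}$, whatever $u_t$ is. Integrating from $t=L-1$ down to $0$ gives the lower bound $e^{-L\mathcal M_L[\psi]}$. The left side is bounded in $L$, so $\mathcal M[\psi]\ge0$. ∎

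*Proof of Theorem 2.* (i) The bound (8) for the informed law gives $\Lambda_\pi\ge\Lambda^*$. This settles the case $\mathcal C=\{0\}$, where $\Lambda^*=\infty$.

Otherwise let $\pi$ be arbitrary and $0<\lambda<\Lambda_\pi$. Lemma 4 with $k=1$ gives $\mathcal M[\varphi_\lambda^*]\ge0$. Since $W\succ0$, this inequality is strict for every smaller $\lambda$. Hence $\lambda\le\Lambda^*$.

(ii) Theorem 1 gives $\Lambda_\pi\ge\Lambda^\circ$. By (3), $\varphi_{\lambda/(2\sqrt m)}\ge\varphi^*_\lambda/\sqrt m$, so $\Lambda^\circ\ge\Lambda^*/(2\sqrt m)$.

(iii) Let $\mathcal C=\operatorname{span}\{p\}$ with $|p|=1$, so that $Ap=\pm p$, and put $s=p^\top Wp$. Fix any $B_0$ with $p^\top B_0=0$, and define
$$B_g=B_0+s^{-1}Wp\,g^\top,\qquad g\in\mathbb R^m.$$
Then $B_g^\top p=g$. For $g\neq0$ the pair $(A,B_g)$ is stabilizable, with
$$\Lambda^*=2h(g)/s,\qquad\Lambda^\circ=|g|_\Sigma/s. \tag{18}$$

Let $g$ have a finitely supported symmetric law $q$. Then $\bar B=B_0$ and $|(B_g-B_0)u|^2_{W^{-1}}=(g^\top u)^2/s$. Apply Lemma 4 and let each $\lambda_g$ increase to $\Lambda_\pi(A,B_g,W)$, taking $\lambda_g=0$ if that exponent is zero. This gives
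$$\sum_gq_g\,\Lambda_\pi(A,B_g,W)\le\frac1s\max_{u\in\mathbb U}\Big(\sum_gq_g(g^\top u)^2\Big)^{1/2}. \tag{19}$$

Now let $q$ be the law of $g=\Sigma^{-1}u'$ with $u'\sim\nu$. By (2) and (3), $h(g)=m$ on its support, so every plant in the list has $\Lambda^*=2m/s$. On the other hand,
$$\sum_gq_g(g^\top u)^2=u^\top\Sigma^{-1}u\le m.$$
By (19), some plant in the list has $\Lambda_\pi\le\sqrt m/s=\Lambda^*/(2\sqrt m)$.

Finally, $0<\Lambda^*<\infty$ whenever $\mathcal C\ne\{0\}$. The minimax identity follows from (ii) and (iii). ∎

## V. Examples

First consider a tank with $m$ actuators of unknown polarity:
$$x_{t+1}=x_t+\sum_{j=1}^m\pm u_{t,j}+w_t,\qquad |u_{t,j}|\le1,\quad w_t\sim\mathcal N(0,1).$$
With known signs, the optimal coefficient of $\ln(1/\delta)$ is $1/(2m)$. By Corollary 1, the best coefficient that can be guaranteed for all sign patterns is $1/\sqrt m$, and Algorithm 1 attains it.

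Next consider the plant simulated in [6]:
$$A=\begin{bmatrix}\cos\frac\pi4&\sin\frac\pi4\\-\sin\frac\pi4&\cos\frac\pi4\end{bmatrix},\qquad B=\begin{bmatrix}1&0.2\\-0.3&1\end{bmatrix},\qquad u_{\max}=6,\qquad W=I.$$
Since $A^4=-I$, the orbit averages have four terms:
$$\Lambda^*=3\min_{|p|=1}\sum_{i=1}^4|B^\top A^ip|_1\approx15.2,\qquad \Lambda^\circ=\frac32\min_{|p|=1}\sum_{i=1}^4|B^\top A^ip|\approx6.19.$$
Algorithm 1 thus guarantees a coefficient of about $0.162$, against the informed optimum of about $0.066$. The ratio is about $2.46$, below the worst-case value $2\sqrt2$.

## VI. Conclusion

For stabilizable linear plants with $\|A\|\le1$, a compact symmetric input set and nondegenerate Gaussian noise, learning multiplies the optimal coefficient of $\ln(1/\delta)$ in an all-time state bound by exactly $2\sqrt m$ in the worst case. One min-max predictive controller attains this factor without prior knowledge of the plant, and its bound remains valid under sub-Gaussian noise. We have not determined the price for plants with $\|A\|>1$, or whether a polynomial-time controller can attain it.

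## References

[1] L. Hewing, K. P. Wabersich, M. Menner and M. N. Zeilinger, "Learning-based model predictive control: Toward safe learning in control," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 3, 2020.

[2] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[3] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem and J. Lygeros, "Attaining mean square boundedness of a marginally stable noisy linear system with a bounded control input," arXiv:0907.1436, 2009.

[4] D. Chatterjee, F. Ramponi, P. Hokayem and J. Lygeros, "On mean square boundedness of stochastic linear systems with bounded controls," *Syst. Control Lett.*, vol. 61, 2012.

[5] S. Siriya, J. Zhu, D. Nešić and Y. Pu, "Stability bounds for learning-based adaptive control of discrete-time multi-dimensional stochastic linear systems with input constraints," arXiv:2304.00569, 2023.

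[6] C. Lei, S. Siriya, D. Nešić and Y. Pu, "Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise," arXiv:2607.13513, 2026.

[7] V. E. Beneš, I. Karatzas and R. W. Rishel, "The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law," in *Applied Stochastic Analysis*, 1991.

[8] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," arXiv:2011.10814, 2020.

[9] A. Rantzer, "On minimax optimal dual control for fully actuated systems," arXiv:2511.22753, 2025; "Minimax optimal dual control – The single input case," arXiv:2604.18550, 2026.

[10] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[11] J. Carruth, M. F. Eggl, C. Fefferman and C. W. Rowley, "Controlling unknown linear dynamics with almost optimal regret," *Rev. Mat. Iberoam.*, vol. 41, 2025.

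[12] C. Riou, J. Honda and M. Sugiyama, "The survival bandit problem," *Trans. Mach. Learn. Res.*, 2024.

[13] D. Russo and B. Van Roy, "Learning to optimize via information-directed sampling," *Oper. Res.*, vol. 66, 2018.

[14] T. Lattimore and A. György, "Mirror descent and the information ratio," in *Proc. COLT*, 2021.

[15] P. R. Kumar and A. Becker, "A new family of optimal adaptive controllers for Markov chains," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[16] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[17] V. Vovk, A. Takemura and G. Shafer, "Defensive forecasting," in *Proc. AISTATS*, 2005.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.

[19] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

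[20] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

## Appendix

### Proof of Corollary 1

Take $B_0=B-s^{-1}Wp\,g^\top$, so that $\theta_S$ has input matrix $B_{Sg}$. For the box, $h(Sg)=u_{\max}|g|_1$ and $|Sg|_\Sigma=u_{\max}|g|$. The value of $\Lambda^*$ follows from (18). For every $u\in\mathbb U$,
$$2^{-m}\sum_S(g^\top Su)^2=\sum_jg_j^2u_j^2\le u_{\max}^2|g|^2,$$
so (19) gives the bound on the average. Under Algorithm 1, each term of that average is at least $u_{\max}|g|/s$ by Theorem 2(ii). Hence every term equals this value. ∎

### Proof of Theorem 3

Put $a=\mathcal M[|B^\top\cdot|_\Sigma]$ and $a^*=\mathcal M[h(B^\top\cdot)]$. By (3), $a^*\le\sqrt m\,a$.

*Upper bounds.* Take $W=I$ and $0<\lambda<a$, so that $\mathcal M[\varphi_\lambda]>0$. Let $\mathcal E'$ be the disturbance energy in one episode of Algorithm 1. Young's inequality gives
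$$M\le\mathcal E'/2,\qquad \lambda\sum_{t<T}|z_t|\le CT+\mathcal E'/4. \tag{20}$$
For large $r$ we have $\lambda(|x_T|-r)\le\mathcal E'/2$, by the following three cases.

- If $\mathcal E'>bT$, use the second inequality in (20) and $b\to\infty$.
- If $|x_0^c|<r/2$, use the same inequality together with (12).
- Otherwise, use Lemma 3 and the first inequality in (20).

For bounded $r$, (20) gives $\lambda|x_T|\le C+\mathcal E'/2$. By induction, $\lambda|x_{\tau_j}|\le C+\mathcal E/2$ at the start of every episode.

Every episode therefore has $T=O(\mathcal E^{1/3})$ as $\mathcal E\to\infty$. Within an episode the norm grows by at most $CT+\sqrt{T\mathcal E}=o(\mathcal E)$. Letting $\lambda\uparrow a$ gives
$$P_\pi\le\frac1{2a}\le\frac{2\sqrt m}{4a^*}.$$
For the law (9), the same argument with $\lambda<2a^*$ gives $P_\pi\le1/(4a^*)$.

*Lower bound for a known plant.* Let $p$ attain $\mathcal M_L[h(B^\top\cdot)]$, which is at most $a^*$. Set $w_t=2a^*A^{t+1}p$ for $t<L$ and $w_t=0$ afterwards. For any inputs,
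$$|x_L|\ge\sum_{t<L}(A^{t+1}p)^\top z_t\ge La^*,$$
while the energy is $4(a^*)^2L$. Hence $P^*=1/(4a^*)$.

*Lower bound for a learner.* Use the plants $B_g$ from the proof of Theorem 2(iii) with $W=I$. Each has $P^*=1/(4m)$. For $t<L$ set
$$w_t=\sqrt m\,A^{t+1}p-p\,g^\top u_t,$$
and set $w_t=0$ afterwards. The states and inputs up to time $L$ do not depend on $g$, and $|x_L|\ge L\sqrt m$. The $q$-average of the energy is
$$\sum_{t<L}\big(m+u_t^\top\Sigma^{-1}u_t\big)\le2mL.$$
Since the list is finite, one $g$ has energy at most $2mL$ for infinitely many $L$. For that plant, $P_\pi\ge1/(2\sqrt m)=2\sqrt m\,P^*$. ∎

### Proof of Lemma 2

The matrices $I-(A^i)^\top A^i$ are positive semidefinite, and $\mathcal C$ is the intersection of their kernels. Hence $\mathcal C$ is a subspace on which $A^\top Ap=p$. The matrix $A$ maps $\mathcal C$ isometrically into itself, and thus onto itself. It follows that $A^\top\mathcal C=\mathcal C$, so $\mathcal C^\perp$ is $A$-invariant.

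Suppose $z$ is an eigenvector in the complexification of $\mathcal C^\perp$ with an eigenvalue of modulus one. Then $|A^i\operatorname{Re}z|^2+|A^i\operatorname{Im}z|^2$ is constant in $i$. Both terms are nonincreasing, so both are constant. Hence $\operatorname{Re}z$ and $\operatorname{Im}z$ lie in $\mathcal C\cap\mathcal C^\perp=\{0\}$, a contradiction.

Finally, suppose $\mathcal M_n[|B^\top\cdot|_\Sigma]=0$. By the Cayley–Hamilton theorem, $B^\top$ then vanishes on a nonzero $A$-invariant subspace of $\mathcal C$. This subspace is also $A^\top$-invariant, so there is an uncontrollable eigenvalue of modulus one. Stabilizability therefore implies $\mathcal M[|B^\top\cdot|_\Sigma]\ge\mathcal M_n[|B^\top\cdot|_\Sigma]>0$. The remaining inequality follows from $h(g)\ge|g|_\Sigma$. ∎
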